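# Particle Gibbs and particle Metropolis–Hastings samplers: a sharp comparison for arbitrary models

Claude

*Autonomous unpublished manuscript*

**Summary.** Particle Metropolis–Hastings samplers are limited by the noise in a likelihood estimate, and the particle Gibbs sampler by the coalescence of ancestral lineages. We determine how these two mechanisms are related when $N$ particles are resampled multinomially at each of $T$ steps. The weights need not be bounded and the model need not mix. Let $W$ be the ratio of the estimated to the true likelihood. The stationary probability of coalescing with the reference path lies within absolute constant factors of $1-(1-1/N)^T+\mathbb E(\sqrt W-1)^2$. For $N\geqslant T$ and a known parameter, a bound on $\mathbb E(W^p)$ makes the particle Gibbs autocovariances of bounded functions decay at least as fast as $m^{-(p-2)}$ at lag $m$ if $p>2$, and as $1/\log m$ if $p=2$. It gives no uniform decay if $p<2$. The exponent and the logarithmic rate are optimal, whereas the particle independent Metropolis–Hastings sampler achieves $m^{-(p-1)}$. In the worst case particle Gibbs sampling therefore needs exactly one more moment. The upper bounds extend to an unknown parameter when the idealized Gibbs sampler has a spectral gap.

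*Keywords*: Coalescence; Particle Gibbs sampler; Particle Markov chain Monte Carlo methods; Pseudomarginal methods; Weak Poincaré inequalities

## 1. Introduction

The particle Markov chain Monte Carlo methods of Andrieu *et al.* (2010) form two families. Particle Metropolis–Hastings samplers accept or reject the output of a sequential Monte Carlo (SMC) algorithm according to its estimate of the likelihood, and they stall when this estimate is noisy. The particle Gibbs (PG) sampler reruns the SMC algorithm around a reference path, and it stalls when the new lineages coalesce with that path. Fearnhead (2010), opening the discussion of that paper, asked whether these two phenomena are related or whether the samplers differ in some fundamental way.

The two families have since acquired separate theories. Bounds and tuning rules for the first are stated in terms of the likelihood noise, which can be examined by rerunning the filter. Quantitative results for the second rest mainly on bounds on the weights, together with forgetting conditions when the horizon matters. Such conditions often fail and are seldom checked.

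We show that the likelihood noise controls the PG sampler in every model, and we find the exact price of this control. Throughout, $N\geqslant2$ particles are resampled multinomially at each of $T$ steps. We write $W$ for the ratio of the estimated to the true likelihood and set

$$q=(1-1/N)^T,$$

so that $q\geqslant\frac14$ when $N\geqslant T$. The answer to Fearnhead's question has three parts.

(a) *Near the ideal limit the two mechanisms are equivalent, apart from neutral drift.* The stationary probability of coalescing with the reference path is comparable, with absolute constants, to $1-q+\mathbb E(\sqrt W-1)^2$. Along any sequence of models it tends to 0 if and only if $N/T\to\infty$ and $W\to1$ in probability.

(b) *Away from that limit the PG sampler loses one moment.* Suppose that the parameter is known, $N\geqslant T$ and $\mathbb E(W^p)\leqslant K$ for a fixed $K>1$. The table gives the decay of the lag $m$ autocovariances of functions with values in $[0,1]$, for the PG sampler and for the particle independent Metropolis–Hastings (PIMH) sampler. Asymptotic variances of such functions are bounded through the second moment of $W$ for the PIMH sampler. For the PG sampler they are bounded through the third moment and through no lower one.

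| Moment | PIMH sampler, upper bound | PG sampler, worst case over models |
|---|---|---|
| $1<p<2$ | $m^{-(p-1)}$ | does not tend to 0 |
| $p=2$ | $m^{-1}$ | of order $1/\log m$ |
| $p>2$ | $m^{-(p-1)}$ | $m^{-(p-2)+o(1)}$ |

(c) *There is no converse to (b).* The PG sampler can produce almost independent draws while $W$ has arbitrarily large moments and the PIMH sampler is stuck for arbitrarily long periods. For a known parameter, one additional filter per iteration gives a sampler that is never less efficient per iteration than the PG sampler and is within a factor of 2 of the PIMH sampler.

The main tool is an inequality which says that forcing a second lineage to survive inflates the tail of $W$ at level $s$ by a factor of order at most $s/q$. A two-state model shows that the linear growth in $s$ cannot be improved.

Section 2 recalls the algorithms and fixes the measures of performance. Section 3 describes two models that separate the samplers, one in each direction. The general results are in Section 4, and Section 5 relates them to earlier work and sets out their limits. Proofs are collected in Appendix A.

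## 2. The samplers and their performance

### 2.1. Sequential Monte Carlo algorithm

Let $\mathcal X$ be a standard Borel space, $M_n(\mathrm dx_n|x_{1:n-1})$ Markov kernels and $w_n(x_{1:n})$ weight functions. The target is

$$\pi(\mathrm dx_{1:T})=\frac1Z\prod_{n=1}^Tw_n(x_{1:n})\,M_n(\mathrm dx_n|x_{1:n-1}).$$

This is the generic framework of Andrieu *et al.* (2010), section 4.1. In a state space model $Z$ is the likelihood and $\pi$ is the posterior distribution of the states. The algorithm is as follows.

*Step 1*: draw $X_1^1,\ldots,X_1^N$ independently from $M_1$.

*Step 2*: for $n=2,\ldots,T$, and independently for each $k$, choose a parent among the paths $X^j_{1:n-1}$ with probabilities proportional to $w_{n-1}(X^j_{1:n-1})$, and extend it with $M_n$ to obtain $X^k_{1:n}$.

It returns the distribution $\hat\pi$ that weights the paths $X^k_{1:T}$ in proportion to $w_T$, and the estimate

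$$\hat Z=\prod_{n=1}^T\Big\{\frac1N\sum_{k=1}^Nw_n(X^k_{1:n})\Big\}.$$

If all the weights vanish at some step then $\hat Z=0$ and $\hat\pi$ is arbitrary. We put $W=\hat Z/Z$, so that $\mathbb E(W)=1$.

These ingredients may depend on an unknown parameter $\theta$, the joint target being $\pi(\mathrm d\theta)\pi_\theta(\mathrm dx_{1:T})$. In that case $\mathbb E$ refers to drawing $\theta$ from $\pi(\mathrm d\theta)$ and then running the algorithm, and $W=\hat Z_\theta/Z_\theta$. A known parameter corresponds to a point mass.

Let $\tilde{\mathbb P}$ be the law with density $W$ with respect to that of the algorithm. Together with one path drawn from $\hat\pi$, this is the extended target of Andrieu *et al.* (2010), equations (31), (36) and (41). The noise enters our bounds through

$$\beta(s)=\tilde{\mathbb P}(W>s)=\mathbb E(W;W>s).$$

### 2.2. Particle independent Metropolis–Hastings sampler

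With $\theta$ held fixed, the PIMH sampler proposes a fresh run with noise $W'$ and accepts it with probability $1\wedge W'/W$. Let $a(n)$ be the probability, at stationarity and averaged over $\pi(\mathrm d\theta)$, that $n$ successive proposals are all rejected.

For any stationary chain we write $v(f)$ for the asymptotic variance of the ergodic averages of $f$. The following facts are essentially known; see Deligiannidis *et al.* (2024).

*Proposition 1.* We have $\beta(2n)\leqslant2a(n)$ for $n\geqslant1$. Suppose that $\theta$ is known and that $f$ takes values in $[0,1]$. Then the lag $n$ autocovariance of $f$ under the PIMH sampler is at most $2a(n)$, and

$$a(n)\leqslant C_p\,\mathbb E(W^p)\,n^{-(p-1)}\quad(p>1),\qquad v_{\rm PIMH}(f)\leqslant8\,\mathbb E(W^2),$$

where $C_p$ depends only on $p$.

### 2.3. Particle Gibbs sampler

From a path $X$, the PG sampler draws $\theta$ given $X$, runs the conditional SMC algorithm in which $X$ is forced to survive, and draws a new path $X'$ from the resulting $\hat\pi$. The paths form a Markov chain, whose kernel we denote by $P$.

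We use one fact about this update (Andrieu *et al.* (2010), sections 4.3 and 4.5; Chopin and Singh, 2015). *At stationarity the parameter and the particle system have law $\tilde{\mathbb P}$ and, given them, $X$ and $X'$ are independent draws from $\hat\pi$.* Hence $P$ is a reversible and positive operator, with Dirichlet form

$$\mathcal E(f)=\tfrac12E\{f(X)-f(X')\}^2=\mathbb E\{W\operatorname{var}_{\hat\pi}(f)\}.\tag{1}$$

We study two quantities.

(a) The *refreshment probability* $r$ is the stationary probability that $X$ and $X'$ descend from different particles at time 1. Thus $1-r$ is Fearnhead's coalescence probability.

(b) $V_m(f)=\operatorname{var}_\pi(P^mf)$ is the stationary autocovariance of $f$ at lag $2m$. It also controls convergence from an initial law $\mu$, since $|\mu P^mf-\pi(f)|^2\leqslant\chi^2(\mu\|\pi)V_m(f)$.

Functions of $\theta$ are covered too. The lag $m+1$ autocovariance of $g(\theta)$ is the lag $m$ autocovariance of its conditional mean given the path.

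## 3. Two examples

### 3.1. A model in which only the particle Gibbs sampler is slow

Take $\mathcal X=\{0,1\}$, $\Lambda\geqslant2$ and $0<\nu\leqslant\Lambda^{-2}$. Put $h(0)=1$ and $h(1)=\Lambda N$, and consider

$$M_1(\{1\})=\frac\nu N,\qquad X_{n+1}=1-X_n,\qquad w_n=\frac{h(x_n)}{h(1-x_n)}\ \ (n<T),\qquad w_T=h(x_T).\tag{2}$$

There are only two possible paths, and they take turns at receiving a large weight.

Informally, each path is reduced to about one particle whenever its rival is favoured, but only if the rival is still present. As soon as one path disappears the estimate stops fluctuating. Both survive $n$ steps with probability roughly proportional to $\Lambda^{-2n}$, and $W$ is then roughly $\Lambda^n$. Thus $W$ has a tail of order $s^{-2}$, which the PIMH sampler tolerates fairly well. The PG sampler can change path only if both survive to the end. The precise statement is as follows.

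*Proposition 2.* Let $N\geqslant\max(T,2)$. In model (2), $\nu\leqslant\pi(x_1=1)\leqslant\frac12$, the spectral gap of $P$ is at most $2\Lambda^{-T}$, and

$$\operatorname{var}(W)\leqslant2\Lambda^2\nu T.$$

If $p>1$ and $\Lambda^2\geqslant e^p$, then also

$$\mathbb E(W^p)\leqslant1+e(6\Lambda)^p\,\nu\sum_{j=0}^{T-1}(e\Lambda^{p-2})^j.\tag{3}$$

For fixed $\Lambda$ and $\nu$, the variance of $W$ thus grows at most linearly in $T$, whereas the relaxation time of the PG sampler grows exponentially. This holds for every choice of $N\geqslant\max(T,2)$ in model (2).

### 3.2. A model in which only the Metropolis–Hastings sampler is slow

Take $T=2$ and $0<\delta<1$. Let $X_1$ equal a symbol $*$ with probability $\delta/N$ and be uniform on $\{0,1\}$ otherwise, and let $X_2=X_1$. Put $w_1(*)=\lambda$ and $w_2(*,*)=0$, with all other weights equal to 1. The symbol attracts the whole population and then dies.

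*Proposition 3.* In this model $P(x,\cdot)\geqslant(1-\delta)q\,\pi(\cdot)$ for both paths $x$ in the support of $\pi$, whatever the value of $\lambda$. If $\lambda>2nN^2$, then $a(n)\geqslant\delta/8$ and $\mathbb E(W^p)\geqslant(2n)^{p-1}\delta/4$ for every $p>1$.

The PG sampler loses one iteration when the symbol appears. The PIMH sampler retains the resulting likelihood estimate until it next accepts.

## 4. A general comparison

We make the following assumptions.

*Assumption 1.* The weights are finite and non-negative, and $0<Z_\theta<\infty$ for every $\theta$.

*Assumption 2.* There are $N\geqslant2$ particles, resampled multinomially at every step as in Section 2.1.

*Assumption 3.* There is a $\gamma\in(0,1]$ such that $\int\operatorname{var}_{\pi_\theta}(f)\,\pi(\mathrm d\theta)\geqslant\gamma\operatorname{var}_\pi(f)$ for all square integrable functions $f$ of the path.

Assumption 3 says that the idealized Gibbs sampler, whose kernel on paths we denote by $P_*$, has spectral gap at least $\gamma$. It holds with $\gamma=1$ when the parameter is known.

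### 4.1. One lineage and two lineages

Give each particle at time 1 an independent uniform label in $[0,1]$, which its descendants inherit. Let $L_n^k$ be the label of $X^k_{1:n}$. Let $H_n(x_{1:n},\cdot)$ be the measure on $\mathcal X^T$ obtained by extending $x_{1:n}$ with $M_{n+1},\ldots,M_T$ and weighting the result by $Z^{-1}\prod_{j\geqslant n}w_j$. Define

$$\Gamma_n=\prod_{j<n}\Big\{\frac1N\sum_kw_j(X^k_{1:j})\Big\},\qquad\zeta_n^k=\Gamma_n\,\delta_{L_n^k}\otimes H_n(X^k_{1:n},\cdot),\qquad\omega_n=\frac1N\sum_k\zeta_n^k,$$

with $0\times\infty=0$. Let $\omega_0$ be the product of the uniform distribution and $\pi_\theta$. Let $\mathcal F_n$ be generated by $\theta$ and the labelled system up to time $n$.

The sum of the weights that normalizes the resampling probabilities cancels with the last factor of $\Gamma_n$. Moreover $H_{n-1}=w_{n-1}M_nH_n$. This gives the property on which our general results rest:

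$$\text{given }\mathcal F_{n-1},\text{ the measures }\zeta_n^1,\ldots,\zeta_n^N\text{ are independent and identically distributed with mean }\omega_{n-1}.\tag{4}$$

The total mass $W_n$ of $\omega_n$ is therefore a martingale with $W_0=1$ and $W_T=W$. The path marginal of $\omega_T$ is $W\hat\pi$.

For a function $F$ of two paths put

$$D_n(F)=\iint\mathbb I(l\neq l')\,F(x,x')\,\omega_n(\mathrm dl,\mathrm dx)\,\omega_n(\mathrm dl',\mathrm dx').$$

Write $D_n=D_n(1)$, which is at most $W_n^2$, and omit the index when $n=T$. Each $\zeta_n^k$ is carried by a single label, so only pairs of different particles contribute to $D_n(F)$. For non-negative or integrable $F$, property (4) gives

$$\mathbb E\{D_n(F)|\mathcal F_{n-1}\}=\Big(1-\frac1N\Big)D_{n-1}(F),\qquad\mathbb E\{D(F)\}=q\int\pi_\theta^{\otimes2}(F)\,\pi(\mathrm d\theta).\tag{5}$$

This identity is known (Cérou *et al.*, 2011; Andrieu *et al.*, 2018; Lee and Whiteley, 2018). By Section 2.3, with $0/0=0$,

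$$E\{F(X,X');\text{ no coalescence}\}=\mathbb E\{D(F)/W\},\qquad r=\mathbb E(D/W).\tag{6}$$

Comparing equations (5) and (6), we see that the PG sampler can be much slower than $q$ suggests only if $D$ collects its expectation where $W$ is large. The obvious bound $D\leqslant W^2$ is too weak to rule this out under a second-moment condition. The next two lemmas improve on it.

*Lemma 1.* Under assumptions 1 and 2, for $s\geqslant1$ and $\tau=\min\{n:W_n>s\}$,

$$\mathbb E(D;W>s)\leqslant4s\,\mathbb E(W_\tau;\tau\leqslant T)\leqslant8s\,\beta(s/2).$$

*Lemma 2.* Under assumptions 1 and 2, if $\mathbb E(W^2)<\infty$ then

$$\mathbb E(D\log W)\leqslant2\operatorname{var}(W)+\frac T{2N}\,\mathbb E(W^2).$$

### 4.2. Comparing the two chains

*Theorem 1.* Under assumptions 1–3, for every $f$ with values in $[0,1]$ and every $s\geqslant1$,

$$q\gamma\operatorname{var}_\pi(f)\leqslant s\,\mathcal E(f)+4s\,\beta(s/2).\tag{7}$$

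Consequently, for all integers $m,n\geqslant1$,

$$V_m(f)\leqslant\frac14\exp\Big(-\frac{q\gamma m}{4n}\Big)+\frac{32\,n\,a(n)}{q\gamma}.\tag{8}$$

Suppose that the PIMH sampler is stuck for $n$ iterations with probability much smaller than $q\gamma/n$. Then the PG sampler decorrelates in a number of iterations of order $n/(q\gamma)$. No other property of the model is involved. Some dependence on $q$ is unavoidable, since constant weights give $W=1$ and $r=q$.

### 4.3. The cost of one moment

We write $\operatorname{osc}(u)=\sup u-\inf u$.

*Theorem 2.* Under assumptions 1–3, the following bounds hold for every $f$ with values in $[0,1]$.

(a) If $q\gamma m>1$, then

$$V_m(f)\leqslant\frac{18\,\mathbb E(W^2)}{q\gamma\log(q\gamma m)}.$$

(b) If $p>2$ and $m\geqslant1$, then

$$V_m(f)\leqslant\frac{\mathbb E(W^p)}{q\gamma}\Big\{\frac{2(p-2)}{q\gamma m}\Big\}^{p-2}.$$

(c) If $f-\pi(f)=\hat f-P_*\hat f$ for a bounded $\hat f$, then

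$$v_{\rm PG}(f)\leqslant\operatorname{osc}(\hat f)^2\,\mathbb E(W^3)/q^2.$$

For a known parameter we may take $\hat f=f$.

The next theorem shows that these rates are the right ones, even for two-state models.

*Theorem 3.* Fix $p>1$, $K>1$ and $\delta>0$. There is a $c>0$ with the following property. For every $m\geqslant2$ there is a horizon $T$ such that, for every $N\geqslant\max(T,2)$, some model of the form (2) has $\mathbb E(W^p)\leqslant K$ and, for $f=\mathbb I(x_1=1)$,

$$V_m(f)\geqslant\begin{cases}c,&p<2,\\ c/\log m,&p=2,\\ c\,m^{-(p-2)-\delta},&p>2.\end{cases}$$

If $p<3$, then $v_{\rm PG}(f)$ is unbounded over models with $N\geqslant T$ and $\mathbb E(W^p)\leqslant K$.

Theorem 3 also shows that the factor $n$ in front of $a(n)$ in inequality (8) cannot be replaced by $Cn^{1-\delta}$. Otherwise proposition 1 and the choice $n=\lceil\sqrt m\,\rceil$ would give polynomial decay under a second-moment bound.

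### 4.4. The coalescence probability

Let $H^2=\mathbb E(\sqrt W-1)^2$. This is the squared Hellinger distance between the extended target and the law of the SMC algorithm, and it is at most $\operatorname{var}(W)$. The PIMH rejection rate equals $\frac12\mathbb E|W-W'|$, where $W'$ comes from an independent run with the same $\theta$. It follows that $H^2/2\leqslant a(1)\leqslant2H$.

*Theorem 4.* Under assumptions 1 and 2 the following statements hold.

(a) The coalescence probability satisfies

$$\tfrac19(1-q+H^2)\leqslant1-r\leqslant2(1-q)+152H^2.$$

(b) If $\mathbb E(W^2)<\infty$, then

$$r\geqslant q\exp\Big[-\frac1q\Big\{2\operatorname{var}(W)+\frac T{2N}\mathbb E(W^2)\Big\}\Big].$$

(c) If the parameter is known, then for every $f$ with values in $[0,1]$

$$\mathbb E\{\hat\pi(f)-\pi(f)\}^2\leqslant4(1-q)+560H^2.$$

Since $W$ has mean 1, $H\to0$ is equivalent to $W\to1$ in probability. Part (a) therefore gives a necessary and sufficient condition along any sequence of models: $r\to1$ if and only if $N/T\to\infty$ and the PIMH acceptance rate tends to 1. It also gives $1-r\leqslant2T/N+152\operatorname{var}(W)$, so any variance bound for a likelihood estimate is a bound on coalescence.

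Part (b) applies at the noise levels that are used in practice. For example, if $\operatorname{var}(W)\leqslant1$ and $T/N\to0$, then $\liminf r\geqslant e^{-2}$, whatever the model. Part (c) says that, when $N\gg T$, an accurate estimate of the single number $Z$ forces the accuracy of each bounded functional of the whole path.

### 4.5. Using two filters

The loss in theorem 3 comes from the competition of two lineages within one population, and it can be avoided. Let the parameter be known and consider the following update.

*Step 1*: run the conditional SMC algorithm around the current path and, independently, an ordinary SMC algorithm.

*Step 2*: choose one of the two runs with probability proportional to its value of $\hat Z$, and draw the new path from its $\hat\pi$.

This is the smallest instance of the interacting scheme of Rainforth *et al.* (2016). Write $v_2$ for its asymptotic variance.

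*Theorem 5.* Under assumptions 1 and 2 this update is reversible with respect to $\pi$ and, for every square integrable $f$,

$$v_2(f)\leqslant\min\{v_{\rm PG}(f),\ 2v_{\rm PIMH}(f)+\operatorname{var}_\pi(f)\}.$$

At twice the cost per iteration, its asymptotic variance is thus controlled by $\mathbb E(W^2)$ for bounded $f$, with no condition on $T/N$. It also keeps the good behaviour of the PG sampler in Section 3.2.

## 5. Discussion and extensions

### 5.1. Discussion and connections to previous work

The closest earlier work is Andrieu *et al.* (2018). They minorize the conditional SMC kernel through the expectation of $\hat Z$ in a system with two immortal paths, which is the law with density $D/q$ in our notation. They obtain uniform ergodicity for bounded weights, and show that geometric ergodicity can fail without boundedness. Related bounds are due to Chopin and Singh (2015), Lindsten *et al.* (2015) and Del Moral *et al.* (2016). Parts (b) and (c) of theorem 2 use only identity (5) and $D\leqslant W^2$, and can be read as averaged versions of that minorization argument. To our knowledge lemmas 1 and 2, the resulting treatment of the critical second moment, the lower bounds of theorem 3 and the two-sided estimate of theorem 4 are new.

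For Metropolis–Hastings samplers the role of the noise is well understood (Andrieu and Vihola, 2015; Doucet *et al.*, 2015; Sherlock *et al.*, 2015). Deligiannidis and Lee (2018) show that the second moment is the relevant one for asymptotic variances of independence samplers. Inequality (7) is a weak Poincaré inequality in the sense of Röckner and Wang (2001). Andrieu *et al.* (2022) prove such inequalities for pseudomarginal chains with remainder $\beta(s)$, and we follow their way of deriving rates. Our remainder is of order $s\beta(s/2)$, which is the lost moment. Corenflos (2025) argues that conditional SMC is a better building block than the PIMH update. Section 3 shows that, for the basic algorithms, no such ordering holds in all models.

Model (2) was suggested by the mutually catalytic branching process of Dawson and Perkins (1998), in which each of two populations fluctuates only in the presence of the other. The pair of masses then behaves like a Brownian motion stopped on leaving a quadrant, whose exit position has moments exactly of order less than 2 (Burkholder, 1977). The logarithmic gain in lemma 2 is analogous to the higher integrability of non-negative Jacobian determinants (Müller, 1990). None of these results is used in our proofs.

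### 5.2. Extensions

In Markov models, backward sampling draws the new path from the extended target given the particle positions alone. Its kernel is again reversible and positive, and conditioning on less can only increase the Dirichlet form (1); compare Chopin and Singh (2015). Theorems 1 and 2 therefore hold for it. In model (2) it returns the same path as ancestor tracing, so theorem 3 holds for it as well. Its much better behaviour in strongly mixing models (Karjalainen *et al.*, 2023) thus depends on further assumptions.

Our results have several limits. Property (4) fails for stratified, systematic and adaptive resampling, so these schemes are not covered; Finke *et al.* (2026) treat conditional algorithms with other resampling schemes. Theorem 3 is a worst-case statement, and its weights depend on $N$. It does not say that a moment is lost in typical applications. It concerns the convergence of the chain, and we have not shown that the bound on $r$ in theorem 4(b) is sharp. Finally, the rates concern bounded functions, and the numerical constants have not been optimized.

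## Appendix A: Proofs

In A.1 and A.2, $\xi_k$ denotes the total mass of $\zeta_n^k$. By property (4), given $\mathcal F_{n-1}$ the $\xi_k$ are independent and identically distributed with mean $W_{n-1}$, and their average is $W_n$.

We shall also use the variational formula for a reversible chain with Dirichlet form $\mathcal E$,

$$v(f)+\operatorname{var}(f)=2\sup_u\{2\operatorname{cov}(f,u)-\mathcal E(u)\},\tag{9}$$

where $u$ ranges over the square integrable functions of the state.

### A.1. Proof of lemma 1

Since $W_0=1\leqslant s$, we have $\tau\geqslant1$. By equation (5), $D_n$ is a non-negative supermartingale, so

$$\mathbb E(D;W>s)\leqslant\mathbb E(D_T;\tau\leqslant T)\leqslant\sum_{n=1}^T\mathbb E(D_n;\tau=n).$$

Fix $n$ and work on the event $\{\tau\geqslant n\}\in\mathcal F_{n-1}$, where $W_{n-1}\leqslant s$. From $D_n\leqslant W_n^2$ we obtain

$$D_n\,\mathbb I(s<W_n\leqslant2s)\leqslant2sW_n\,\mathbb I(W_n>s).$$

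For the remaining range we use

$$D_n\leqslant\frac2{N^2}\sum_{j\neq k}\xi_j\xi_k\,\mathbb I(\xi_k\leqslant\xi_j).$$

Put $S_k=W_n-\xi_k/N$. If $\xi_k\leqslant\xi_j$ for some $j\neq k$, then $S_k\geqslant W_n/2$. Hence

$$D_n\,\mathbb I(W_n>2s)\leqslant\frac2N\sum_k\xi_kS_k\,\mathbb I(S_k>s).$$

Given $\mathcal F_{n-1}$, $\xi_k$ is independent of $S_k$, and $S_k\leqslant W_n$. The conditional expectation of the right-hand side is therefore at most

$$2W_{n-1}\,\mathbb E(W_n;W_n>s|\mathcal F_{n-1})\leqslant2s\,\mathbb E(W_n;W_n>s|\mathcal F_{n-1}).$$

Adding the two ranges gives $\mathbb E(D_n;\tau=n)\leqslant4s\,\mathbb E(W_n;\tau=n)$, which proves the first inequality.

For the second, let $b=\mathbb E(W_\tau;\tau\leqslant T)$. By optional stopping $b=\mathbb E(W;\tau\leqslant T)$, and by the definition of $\tau$ we have $s\,\mathbb P(\tau\leqslant T)\leqslant b$. Thus

$$b\leqslant\beta(s/2)+\frac s2\,\mathbb P(\tau\leqslant T)\leqslant\beta(s/2)+\frac b2.$$

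### A.2. Proof of lemma 2

Condition on $\mathcal F_{n-1}$ and write $w=W_{n-1}$. If $w=0$ then $D_n=0$, so suppose that $w>0$. By concavity of the logarithm,

$$D_n\log W_n\leqslant D_n\log w+D_n(W_n-w)/w.$$

We have $D_n=N^{-2}\sum_{j\neq k}\mathbb I(L_n^j\neq L_n^k)\xi_j\xi_k$ and $W_n-w=N^{-1}\sum_i(\xi_i-w)$. In their product, the terms with $i\notin\{j,k\}$ have conditional mean 0. By symmetry,

$$\begin{aligned}\mathbb E\{D_n(W_n-w)|\mathcal F_{n-1}\}&=\frac{2(N-1)}{N^2}\,\mathbb E\{\mathbb I(L_n^1\neq L_n^2)\,\xi_1(\xi_1-w)\,\xi_2|\mathcal F_{n-1}\}\\&\leqslant\frac{2w}N\,\mathbb E\{\xi_1(\xi_1-w)_+|\mathcal F_{n-1}\}.\end{aligned}$$

Now $\xi_1(\xi_1-w)_+\leqslant(\xi_1-w/2)^2$, whose conditional mean is $N\operatorname{var}(W_n|\mathcal F_{n-1})+w^2/4$. With $J_n=\mathbb E(D_n\log W_n)$ and equation (5), we obtain

$$J_n\leqslant\Big(1-\frac1N\Big)J_{n-1}+2\,\mathbb E(W_n-W_{n-1})^2+\frac{\mathbb E(W_{n-1}^2)}{2N}.$$

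All these expectations are finite by induction, because $D_n\log W_n\geqslant-1/(2e)$. We have $J_0=0$, the expected squared increments sum to $\operatorname{var}(W)$, and $\mathbb E(W_{n-1}^2)\leqslant\mathbb E(W^2)$. Iterating the inequality proves the lemma.

### A.3. Proof of proposition 1

Given $\theta$, the acceptance probability from a state with noise $w$ is

$$\alpha(w)=\mathbb E\{1\wedge W/w\,|\,\theta\}=\tilde{\mathbb E}\{1/(W\vee w)\,|\,\theta\},$$

and $a(n)=\tilde{\mathbb E}[\{1-\alpha(W)\}^n]$. Since $\alpha(w)\leqslant1/w$ and $\{1-1/(2n)\}^n\geqslant\frac12$, we have $a(n)\geqslant\beta(2n)/2$.

Now let $\theta$ be known. Start two chains independently at stationarity and give them the same proposals and uniform variables. The chain with the larger noise keeps the larger noise until it accepts, and then both accept and coincide. They therefore differ after $n$ steps with probability at most $2a(n)$, which bounds the autocovariance.

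Jensen's inequality gives $1/\alpha(w)\leqslant w+\mathbb E(W^2)$. Hence $\sum_{n\geqslant0}a(n)=\tilde{\mathbb E}\{1/\alpha(W)\}\leqslant2\mathbb E(W^2)$, and so $v_{\rm PIMH}(f)\leqslant8\mathbb E(W^2)$.

Finally let $b^{p-1}=2\mathbb E(W^p)$. Markov's inequality gives $\beta(b)\leqslant\frac12$, so $1/\alpha(w)\leqslant2(w\vee b)$. The bound on $a(n)$ follows from $(1-\alpha)^n\leqslant e^{-n\alpha}\leqslant C_p'(n\alpha)^{-(p-1)}$ and $\tilde{\mathbb E}\{(W\vee b)^{p-1}\}\leqslant3\mathbb E(W^p)$.

### A.4. Proof of theorem 1

Let $F(x,x')=\{f(x)-f(x')\}^2\leqslant1$. For any $s>0$, equations (1) and (6) give

$$2\mathcal E(f)\geqslant\mathbb E\{D(F)/W\}\geqslant\frac1s\big[\mathbb E\{D(F)\}-\mathbb E(D;W>s)\big].$$

By equation (5) and assumption 3, $\mathbb E\{D(F)\}\geqslant2q\gamma\operatorname{var}_\pi(f)$. Thus

$$q\gamma\operatorname{var}_\pi(f)\leqslant s\,\mathcal E(f)+\tfrac12\mathbb E(D;W>s),\tag{10}$$

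and inequality (7) follows from lemma 1.

Write $V_m=V_m(f)$. Positivity of $P$ implies that $V_m-V_{m+1}\geqslant\mathcal E(P^mf)$, and $P^mf$ takes values in $[0,1]$. With $b=4s\beta(s/2)/(q\gamma)$, inequality (7) gives $V_{m+1}-b\leqslant(1-q\gamma/s)(V_m-b)$. Since $V_0\leqslant\frac14$,

$$V_m\leqslant\frac14\exp\Big(-\frac{q\gamma m}s\Big)+\frac{4s\,\beta(s/2)}{q\gamma}.\tag{11}$$

Take $s=4n$ and apply proposition 1 to obtain inequality (8).

### A.5. Proof of theorem 2

In each part we may assume that the moment is finite.

(a) Let $L=\sqrt{q\gamma m}>1$. We have

$$\int_1^Ls\,\beta(s/2)\,\frac{\mathrm ds}s\leqslant\int_0^\infty\beta(s/2)\,\mathrm ds=2\mathbb E(W^2).$$

Some $s\in[1,L]$ therefore satisfies $s\beta(s/2)\leqslant2\mathbb E(W^2)/\log L$. Inequality (11) then gives

$$V_m\leqslant\frac{e^{-L}}4+\frac{8\mathbb E(W^2)}{q\gamma\log L}\leqslant\frac{9\mathbb E(W^2)}{q\gamma\log L}.$$

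(b) Put $K=\mathbb E(W^p)$ and $b=1/(p-2)$. We may assume that $V_m>0$, so that $V_j>0$ for $j\leqslant m$. Since $D\leqslant W^2$, we have $\mathbb E(D;W>s)\leqslant Ks^{2-p}$. Applying inequality (10) to $P^jf$ with $s=\{K/(q\gamma V_j)\}^b$ gives

$$V_j-V_{j+1}\geqslant\tfrac12K^{-b}(q\gamma V_j)^{1+b}.$$

By convexity,

$$V_{j+1}^{-b}-V_j^{-b}\geqslant bV_j^{-b-1}(V_j-V_{j+1})\geqslant\tfrac12bK^{-b}(q\gamma)^{1+b}.$$

Sum over $j<m$ and rearrange.

(c) Write $\Delta u(x,x')=u(x)-u(x')$. For square integrable $u$, equation (5) gives

$$\operatorname{cov}_\pi(f,u)=\int\operatorname{cov}_{\pi_\theta}(\hat f,u)\,\pi(\mathrm d\theta)=\frac1{2q}\,\mathbb E\{D(\Delta\hat f\,\Delta u)\}.$$

By the Cauchy–Schwarz inequality and equation (6),

$$[\mathbb E\{D(\Delta\hat f\,\Delta u)\}]^2\leqslant\mathbb E[WD\{(\Delta\hat f)^2\}]\;\mathbb E[D\{(\Delta u)^2\}/W]\leqslant2\operatorname{osc}(\hat f)^2\,\mathbb E(W^3)\,\mathcal E(u).$$

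The supremum in formula (9) is therefore at most $\operatorname{osc}(\hat f)^2\mathbb E(W^3)/(2q^2)$.

### A.6. Proof of proposition 2

The weights telescope, so $\prod_{j\geqslant n}w_j=h(x_n)$ along either path. Hence $Z=1-\nu/N+\nu\Lambda\in[1,\frac32]$. Let $A$ be the event $\{x_1=1\}$. Its probability is $\varepsilon=\nu\Lambda/Z\in[\nu,\frac12]$.

Let $k_n$ be the number of particles in state 1 at time $n$. Then

$$W_n=\frac{\Gamma_n}Z\Big(\Lambda k_n+1-\frac{k_n}N\Big),\qquad\frac{\Gamma_{n+1}}{\Gamma_n}=\Lambda k_n+\frac{1-k_n/N}{\Lambda N}.$$

The variable $k_1$ is binomial with mean $\nu$. Given $\mathcal F_n$, $k_{n+1}$ counts the offspring of particles in state 0, so it is binomial with mean

$$\mu_n=\frac{(1-k_n/N)\,\Gamma_n}{\Lambda\Gamma_{n+1}}.$$

If $k_n\geqslant1$, it follows that

$$\Lambda k_n\leqslant\Gamma_{n+1}/\Gamma_n\leqslant(1+1/N)\Lambda k_n,\qquad\mu_n\leqslant\Lambda^{-2}.\tag{12}$$

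If $k_n=0$, all particles follow the same path from then on and $W=W_n=\Gamma_n/Z$.

*Spectral gap.* Both paths are present at time $T$ only if $k_1,\ldots,k_T\geqslant1$. In that case $W\geqslant\Lambda^T/Z$ by expression (12). Different paths carry different labels, so equations (5) and (6) give

$$\Pr(X\in A,X'\notin A)=\mathbb E\{D(\mathbb I_{A\times A^{\rm c}})/W\}\leqslant Z\Lambda^{-T}\varepsilon(1-\varepsilon).$$

The gap of a reversible two-state chain is this probability divided by $\varepsilon(1-\varepsilon)$, so it is at most $2\Lambda^{-T}$.

*Variance.* We have $\operatorname{var}(W_1)\leqslant\Lambda^2\nu$. If $k_n=0$, the next increment vanishes. If $k_n\geqslant1$, then

$$\operatorname{var}(W_{n+1}|\mathcal F_n)\leqslant\frac{\Gamma_{n+1}^2\Lambda^2\mu_n}{Z^2}=\frac{\Lambda\Gamma_n\Gamma_{n+1}(1-k_n/N)}{Z^2}\leqslant2\Lambda\,\frac{\Gamma_n\Lambda k_n}Z\,\frac{\Gamma_n(1-k_n/N)}Z.$$

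The last two factors are the masses that $\omega_n$ gives to the two paths. Their product is $D_n(\mathbb I_{A\times A^{\rm c}})$, whose mean is at most $\varepsilon\leqslant\nu\Lambda$ by equation (5). Summing the increments gives $\operatorname{var}(W)\leqslant2\Lambda^2\nu T$.

*Other moments.* If $k_1=0$, then $W\leqslant1$. Otherwise let $n\leqslant T$ be the largest index with $k_1\cdots k_n\neq0$. If $n<T$ then $W=\Gamma_{n+1}/Z$, and if $n=T$ then $W\leqslant2\Lambda k_T\Gamma_T$. Since $(1+1/N)^T\leqslant e$, in both cases $W\leqslant6\Lambda^nk_1\cdots k_n$. Therefore

$$W^p\leqslant1+6^p\sum_{n=1}^T\Lambda^{np}(k_1\cdots k_n)^p.$$

Let $k$ be binomial with mean $\mu\leqslant e^{-p}$, and let $k'$ be binomial with the same success probability and one trial fewer. Then

$$\mathbb E(k^p)=\mu\,\mathbb E\{(1+k')^{p-1}\}\leqslant\mu\,\mathbb E(e^{pk'})\leqslant\mu\exp(\mu e^p)\leqslant e\mu.$$

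Successive conditioning and expression (12) give $\mathbb E\{(k_1\cdots k_n)^p\}\leqslant e\nu(e\Lambda^{-2})^{n-1}$, which proves inequality (3).

### A.7. Proof of theorem 3

Given $\Lambda$, take $T=\lceil\log(8m)/\log\Lambda\rceil$. The gap $\kappa$ in proposition 2 is then at most $1/(4m)$. With $\varepsilon=\pi(x_1=1)$,

$$V_m(f)=\varepsilon(1-\varepsilon)(1-\kappa)^{2m}\geqslant\frac\nu4,\qquad v_{\rm PG}(f)=\varepsilon(1-\varepsilon)\frac{2-\kappa}\kappa\geqslant2\nu m.$$

It remains to choose $\Lambda$ and $\nu$. Below, $c'\in(0,\Lambda^{-2}]$ is a sufficiently small constant depending only on $p$, $K$ and $\delta$, and $\Lambda\geqslant2$ throughout.

(a) If $p<2$, take $\Lambda^2\geqslant e^p$ so large that $e\Lambda^{p-2}\leqslant\frac12$. The sum in inequality (3) is at most 2, so $\nu=c'$ gives $\mathbb E(W^p)\leqslant K$.

(b) If $p=2$, take $\Lambda=2$ and $\nu=c'/T$. The variance bound in proposition 2 gives $\mathbb E(W^2)\leqslant K$, and $T$ is of order $\log m$.

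(c) If $p>2$, take $\Lambda^2\geqslant e^p$ with $\Lambda^\delta\geqslant e$. Since $\Lambda^{T-1}\leqslant8m$, the sum in inequality (3) is at most $2(8m)^{p-2+\delta}$. Thus $\nu=c'm^{-(p-2)-\delta}$ gives $\mathbb E(W^p)\leqslant K$.

When $p<3$, choose $\delta<3-p$. Then $\nu m\to\infty$ in all three cases, so $v_{\rm PG}(f)$ is unbounded.

### A.8. Proof of theorem 4

(a) Put $R=D/W^2\in[0,1]$, so that $\mathbb E(RW^2)=q$ and $\mathbb E(RW)=r$. Hölder's inequality gives

$$r^3\leqslant\mathbb E(RW^2)\{\mathbb E(R\sqrt W)\}^2\leqslant q(1-H^2/2)^2.$$

Since $1-r^3\leqslant3(1-r)$, both $1-q$ and $H^2/2$ are at most $3(1-r)$. This proves the lower bound.

For the upper bound let $\phi(w)=(\sqrt w-1)^2$. This function is convex, so $\phi(W_n)$ is a submartingale, and $w\leqslant4\phi(w)$ for $w\geqslant4$. Lemma 1 with $s=4$ gives

$$\mathbb E(D;W>4)\leqslant64\,\mathbb E\{\phi(W_\tau);\tau\leqslant T\}\leqslant64H^2.\tag{13}$$

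For all $w\geqslant0$ we have $w^2\,\mathbb I(w\leqslant4)\leqslant2w-1+9\phi(w)$. Together with $\mathbb E(D)=q$, this yields

$$\mathbb E(W^2-D;W\leqslant4)\leqslant1-q+73H^2.\tag{14}$$

Now $1-r=\mathbb E\{(W^2-D)/W\}$. On the event $B=\{\frac12\leqslant W\leqslant4\}$ the integrand is at most $2(W^2-D)$. Outside $B$ it is at most $W\leqslant6\phi(W)$. Hence $1-r\leqslant2(1-q+73H^2)+6H^2$.

(b) Apply Jensen's inequality under the probability with density $D/q$. This gives $r=\mathbb E(D/W)\geqslant q\exp\{-\mathbb E(D\log W)/q\}$, and the claim follows from lemma 2.

(c) Let $g=f-\pi(f)$, so that $|g|\leqslant1$. Separating pairs with equal and with different labels,

$$W^2\hat\pi(g)^2\leqslant W^2-D+D(g\otimes g).$$

By equation (5), $D(g\otimes g)$ has mean 0. Its expectation over $\{W\leqslant4\}$ is therefore at most $\mathbb E(D;W>4)$. Inequalities (13) and (14) give

$$\mathbb E\{\hat\pi(g)^2;B\}\leqslant4(1-q+137H^2).$$

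Outside $B$ we have $\hat\pi(g)^2\leqslant1\leqslant12\phi(W)$. Adding the two contributions proves the claim.

### A.9. Proof of proposition 3

With probability $(1-\delta/N)^{N-1}\geqslant1-\delta$, none of the free particles of the conditional algorithm starts at $*$. They are then independent and uniform on $\{0,1\}$, and all weights equal 1. The selected path avoids the reference lineage with probability $(1-1/N)^2=q$, independently of the states. This proves the minorization.

The complementary event has probability at least $1-e^{-\delta/2}\geqslant\delta/4$. On it the average weight is at least $\lambda/N$ at time 1. At time 2 it is at least $1/N$, because of the reference path. Since $Z\leqslant1$, we obtain $W\geqslant\lambda/N^2>2n$.

At stationarity the system has law $\tilde{\mathbb P}$, so $\beta(2n)\geqslant\delta/4$. The remaining claims follow from proposition 1 and $\mathbb E(W^p)\geqslant(2n)^{p-1}\beta(2n)$.

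### A.10. Proof of theorem 5

Take two independent runs $(W,\hat\pi)$ and $(W',\hat\pi')$ and tilt their joint law by $(W+W')/2$. Choose a run in proportion to its noise and a path from that run. The path has law $\pi$. Given the path and the chosen run, that run is a conditional SMC system and the other is an ordinary one.

The update is therefore a two-block Gibbs sampler, and it is reversible. Its Dirichlet form is

$$\mathcal E_2(u)=\mathbb E\Big\{\frac{W+W'}2\operatorname{var}_{\bar\pi}(u)\Big\},\qquad\bar\pi=\frac{W\hat\pi+W'\hat\pi'}{W+W'}.$$

The variance of a mixture is at least the average of the variances of its components, so $\mathcal E_2(u)\geqslant\mathcal E(u)$ by equation (1).

Alternatively, keep only the cross-terms in $\operatorname{var}_{\bar\pi}(u)=\frac12\bar\pi^{\otimes2}\{(\Delta u)^2\}$. This gives

$$\mathcal E_2(u)\geqslant\frac12\mathbb E\Big[\frac{WW'}{W+W'}\,\hat\pi\otimes\hat\pi'\{(\Delta u)^2\}\Big]\geqslant\frac14\mathbb E\big[(W\wedge W')\,\hat\pi\otimes\hat\pi'\{(\Delta u)^2\}\big].$$

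The right-hand side is half the Dirichlet form of the PIMH sampler at $u$. Both claims now follow from formula (9), since for the PIMH sampler the supremum runs over the larger class of functions of the extended state.
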